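\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{\LARGE\bfseries One Witness, Two Limits:\\[0.3em]
A Short Proof of Minty Failure in Bayesian Bertrand Competition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence guarantees for equilibrium learning often rest on the Minty condition. H\"ohener and Bichler proved that Bayesian Bertrand competition violates it, both arbitrarily close to equilibrium in function space and in piecewise-linear approximations above an explicit resolution.

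We give a short proof of their full theorem, including the resolution bound. For a tent-shaped price reduction, the normalized Minty expression is a continuous function of the cell width and the smallest slope. Setting the width to zero gives the local result. Setting the slope to zero gives the projected result, apart from one instance that is settled by integrating a quadratic. The argument needs no optimization over witnesses, moment ratios, or hyperbolic inequalities.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In Bayesian Bertrand competition, each firm chooses a function that assigns a price to its private cost. Gradient methods compute a symmetric equilibrium by adjusting this function repeatedly. The Minty condition asks that the payoff gradient never point away from the equilibrium, and it is a common hypothesis in convergence proofs for such methods \citep{MZ2019}.

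\citet[Theorem~1]{HB2026} show that the condition fails for $n$ firms with Beta$(1,\ell)$ costs and demand $(1-p)^s$. Violations occur in every neighborhood of the equilibrium. They also occur among piecewise-linear strategies with $m\ge\max\{2,\ell(n-1)+s\}$ equal segments, once small enough slopes are allowed.

Their proof uses a different family of strategies for each statement, and most of its length goes into the second. There they optimize the price on a nearly flat segment and obtain a criterion on a ratio of three moments. To bound this ratio, they prove that it is monotone in an exponent, using a third-derivative computation and the inequality $\sinh^3y>y^3\cosh y$. We show that the optimization can be skipped. If the flat segment stays at the lowest equilibrium price, the relevant integrand changes sign at most once, and a one-line comparison replaces the moment analysis.

\subsection{Contributions}

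\begin{enumerate}
\item \textbf{One formula for both statements.} Local and projected Minty failure follow from two boundary values of the same continuous function. A single instance, $(n,\ell,s,m)=(2,1,1,2)$, is checked separately.

\item \textbf{An elementary resolution bound.} The bound on $m$ reduces to the inequality $2(m-\alpha)+(m-2)\ge0$, where $\alpha=\ell(n-1)+s$. The argument also gives a range of lower-slope bounds that does not depend on $m$.
\end{enumerate}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:minty} states and proves the theorem, and Section~\ref{sec:conclusion} closes. To keep the paper self-contained, the supplement verifies the equilibrium and the formula for the payoff derivative.

\section{Related Work}
\label{sec:related}

\paragraph{Variational conditions in auctions.}
\citet{BLOPW2025} formulate symmetric auctions as variational inequalities over uniformly increasing strategies and construct piecewise-linear counterexamples to monotonicity. They also show that the first-price auction with two bidders and uniform values has no Minty solution. After a change of variables, that auction is the game $(n,\ell,s)=(2,1,0)$ below.

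\paragraph{Bayesian Bertrand competition.}
The model and Theorem~\ref{thm:main} are due to \citet{HB2026}, as are two ideas that we retain. One is the tent-shaped perturbation, whose unequal reciprocal slopes produce the local violation. Our proof of part~(i) is a streamlined form of theirs. The other is to flatten the first cell so that its reciprocal slope dominates. The new step is to show that the tent already reaches the stated resolution bound, outside one instance. The comparison we use for this is the classical sign argument behind Chebyshev's integral inequality \citep{HLP1952}.

\paragraph{Weighted Minty conditions.}
\citet[Proposition~2.8]{BHH2026} find violations in every $C^1$ neighborhood of equilibrium, for every positive continuous weight. That proposition assumes inelastic demand and a continuous cost density that is positive on $[0,1]$. Within the present family it therefore concerns $s=0$ and $\ell=1$, and it gives no bound on the number of segments.

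\section{Bayesian Bertrand Model}
\label{sec:model}

This section recalls the setting of \citet{HB2026} and writes both Minty conditions in terms of one integral.

\subsection{Environment and symmetric equilibrium}

Fix integers $n\ge2$, $\ell\ge1$, and $s\ge0$. The $n$ firms have independent private costs with density $f(c)=\ell(1-c)^{\ell-1}$ on $[0,1]$ and choose prices in $[0,1]$. The lowest price wins the market. A winner with price $p$ and cost $c$ earns $k(p,c)=(1-p)^s(p-c)$. Put
\[
 a=\ell(n-1),\qquad \alpha=a+s,\qquad b=\frac1{\alpha+1},\qquad r=1-b=\alpha b .
\]
For a lower-slope bound $0<\delta<r$, the admissible strategies are
\[
 \mathcal B_\delta=\{\beta\in W^{1,1}([0,1]):\ 0\le\beta\le1,\ \beta'\ge\delta\text{ a.e.},\ \beta(1)=1\}.
\]
The lowest rival cost $Z$ satisfies $\Pr(Z>c)=(1-c)^a$. If all rivals use $\beta\in\mathcal B_\delta$, a firm using $\tilde\beta$ receives
\[
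 U(\tilde\beta,\beta)=\int_0^1k(\tilde\beta(c),c)\,W_\beta(\tilde\beta(c))\,f(c)\,dc,
 \qquad W_\beta(p)=\Pr(\beta(Z)>p).
\]
The symmetric equilibrium, verified in Section~\ref{app:equilibrium}, is
\[
 \beta^*(c)=b+rc .
\]
Let $D_1U(\beta,\beta)[d]$ be the derivative of $U(\beta+\varepsilon d,\beta)$ at $\varepsilon=0$. The \emph{Minty condition} is
\begin{equation}
 M(\beta):=D_1U(\beta,\beta)[\beta-\beta^*]\le0\qquad\text{for all }\beta\in\mathcal B_\delta .
 \label{eq:minty}
\end{equation}

\subsection{Finite-dimensional parametrization}

For $x\in\mathbb R^m$, let $\beta_x$ be the continuous function with $\beta_x(1)=1$ and slope $x_i$ on the cell $((i-1)/m,i/m)$. It is admissible exactly when $x$ belongs to
\[
 \mathcal B_\delta^m=\Bigl\{x\in\mathbb R^m:\ x_i\ge\delta\text{ for all }i,\ \ \sum_ix_i\le m\Bigr\}.
\]
The equilibrium corresponds to $x^*=(r,\dots,r)$. The game gradient is $v(x)=\nabla_yU(\beta_y,\beta_x)|_{y=x}$, and the \emph{projected Minty condition} is
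\begin{equation}
 (x-x^*)^\top v(x)\le0\qquad\text{for all }x\in\mathcal B_\delta^m .
 \label{eq:projected-minty}
\end{equation}

\subsection{The Minty expression}

Define the polynomials
\[
 w(c)=(1-c)^{\ell n-2},\qquad
 A(p,c)=a\ell\,w(c)\,k(p,c),\qquad
 B(p,c)=\ell(1-c)\,w(c)\,\partial_pk(p,c).
\]

\begin{proposition}[Minty expression]
\label{prop:expression}
For $x\in\mathcal B_\delta^m$ and $\beta=\beta_x$,
\begin{equation}
 (x-x^*)^\top v(x)=M(\beta)
 =\int_0^1\bigl(\beta^*(c)-\beta(c)\bigr)
 \left[\frac{A(\beta(c),c)}{\beta'(c)}-B(\beta(c),c)\right]dc .
 \label{eq:expression}
\end{equation}
\end{proposition}

This is differentiation under the integral sign, carried out in Section~\ref{app:expression}.

\section{Failure of Minty Stability}
\label{sec:minty}

\begin{theorem}[Failure of the Minty condition; H\"ohener and Bichler]
\label{thm:main}
Let $n\ge2$, $\ell\ge1$, and $s\ge0$ be integers.
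\begin{enumerate}
\item[(i)] \emph{Continuous-strategy game.} If $0<\delta<r$, every $W^{1,1}$ neighborhood of $\beta^*$ contains a strategy $\beta\in\mathcal B_\delta$ that violates \eqref{eq:minty}.
\item[(ii)] \emph{Projected game.} There is a resolution $m^\star\le\max\{2,\ell(n-1)+s\}$ such that, for each $m\ge m^\star$, condition \eqref{eq:projected-minty} fails for all sufficiently small $\delta>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $m\ge2$ and $0<\delta<r$, put $t=1/m$ and take
\[
 x=(\delta,\ 2r-\delta,\ r,\dots,r),\qquad \beta=\beta_x .
\]
The slopes are at least $\delta$ and sum to $mr$, so $x\in\mathcal B_\delta^m$. The difference $\beta^*-\beta$ is a tent supported on $[0,2t]$. For $z\in[0,1]$, it equals $(r-\delta)tz$ at both $c=tz$ and $c=2t-tz$. The pairs $(\beta(c),c)$ at these two costs are
\[
 P=(b+\delta tz,\ tz),\qquad Q=\bigl(b+2rt-(2r-\delta)tz,\ 2t-tz\bigr).
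\]
Hence \eqref{eq:expression} gives $M(\beta)=\delta^{-1}(r-\delta)\,t^2\,\Phi(t,\delta)$, where
\begin{equation}
 \Phi(t,\delta)=\int_0^1z\left[A(P)+\frac{\delta}{2r-\delta}\,A(Q)-\delta B(P)-\delta B(Q)\right]dz .
 \label{eq:Phi}
\end{equation}
Thus $M(\beta)$ has the sign of $\Phi(t,\delta)$. Formula \eqref{eq:Phi} defines a continuous function on the closed rectangle $[0,\frac12]\times[0,r]$, and we evaluate it on two edges.

\medskip
\noindent\emph{Part (i): the edge $t=0$.}
Here $P=Q=(b,0)$. Let $K=A(b,0)=a\ell r^sb>0$. Since $r-sb=ab$, we have $B(b,0)=\ell r^{s-1}(r-sb)=K/r$. Therefore
\[
 \Phi(0,\delta)=\frac K2\left(1+\frac{\delta}{2r-\delta}-\frac{2\delta}{r}\right)
 =\frac{K(r-\delta)^2}{r(2r-\delta)}>0 .
\]
For fixed $\delta$, continuity gives $M(\beta)>0$ for all large $m$. Since $\|\beta-\beta^*\|_{W^{1,1}}=(r-\delta)(t^2+2t)$ tends to zero, this proves (i).

\medskip
\noindent\emph{Part (ii): the edge $\delta=0$.}
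The weight $w$ is nonincreasing on $[0,1]$, so $(b-c)w(c)\ge(b-c)w(b)$ on both sides of $c=b$. Therefore
\begin{equation}
 \Phi(t,0)=a\ell r^s\int_0^1z\,(b-tz)\,w(tz)\,dz
 \ \ge\ a\ell r^s\,w(b)\left(\frac b2-\frac t3\right).
 \label{eq:comparison}
\end{equation}
The inequality is strict if $\ell n>2$, because $w$ is then strictly decreasing. For $m\ge\max\{2,\alpha\}$,
\[
 \frac b2-\frac t3=\frac{2(m-\alpha)+(m-2)}{6m(\alpha+1)}\ge0,
\]
with equality only if $m=\alpha=2$. Hence $\Phi(t,0)>0$ unless $\ell n=m=\alpha=2$. Outside that case, continuity gives $M(\beta)>0$ for all small $\delta$.

The remaining case is $(n,\ell,s,m)=(2,1,1,2)$, where $\beta^*(c)=\frac13+\frac23c$ and $A(p,c)=(1-p)(p-c)$. Take $x=(\delta,\frac65)\in\mathcal B_\delta^2$ instead. As $\delta\downarrow0$, the price on the first cell tends uniformly to $\frac25$. All terms in \eqref{eq:expression} stay bounded except $A/\delta$ on that cell, so
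\[
 \delta M(\beta_x)\longrightarrow
 \frac35\int_0^{1/2}\Bigl(\frac{2c}3-\frac1{15}\Bigr)\Bigl(\frac25-c\Bigr)dc
 =\frac35\Bigl(\frac1{24}-\frac1{36}-\frac1{75}\Bigr)=\frac1{3000}>0 .
\]
This proves (ii) with $m^\star=\max\{2,\alpha\}$.
\end{proof}

The proof of the theorem is complete. We record two further consequences of it.

\begin{remark}[The original witness threshold]
\label{rem:threshold}
\citet{HB2026} take $m^\star$ to be the least integer $m_0\ge2$ such that, for all $m\ge m_0$,
\begin{equation}
 \rho_m:=\frac{\mu_0\mu_2}{\mu_1^2}<1+\frac1{4\alpha(\alpha+1)}=\frac{(1+r)^2}{4r},
 \qquad \mu_j=\int_0^{1/m}(1-c)^jw(c)\,dc .
 \label{eq:criterion}
\end{equation}
Our proof bounds this particular threshold as well. For each $m\ge\max\{2,\alpha\}$, it shows that
\[
 \int_0^{1/m}(\beta^*(c)-p)(p-c)\,w(c)\,dc=-\mu_0(1-p)^2+(1+r)\mu_1(1-p)-r\mu_2
\]
is positive at $p=b$, or at $p=\frac25$ in the remaining case. A strictly concave quadratic that takes a positive value has positive discriminant, which is exactly \eqref{eq:criterion}.
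\end{remark}

\begin{corollary}[Uniformity in the resolution]
\label{cor:uniform}
There is $\delta_0=\delta_0(n,\ell,s)\in(0,r)$ such that \eqref{eq:projected-minty} fails whenever $0<\delta<\delta_0$ and either $m>\frac23(\alpha+1)$ or $m\ge\max\{2,\alpha\}$.
\end{corollary}

\begin{proof}
Let $m_1\ge2$ be the least integer exceeding $\frac23(\alpha+1)$. By \eqref{eq:comparison}, $\Phi(t,0)>0$ for $0\le t\le1/m_1$. By compactness, $\Phi>0$ on $[0,1/m_1]\times[0,\delta_0]$ for some $\delta_0\in(0,r)$. This covers every listed resolution except $m=\alpha=2$. For that one, apply Theorem~\ref{thm:main} and decrease $\delta_0$ if necessary.
\end{proof}

\section{Discussion and Conclusion}
\label{sec:conclusion}

Both forms of Minty failure come from the factor $1/\beta'$ in the payoff derivative. Where rivals' prices are nearly flat, a small price cut wins against many additional cost types. Firms may then gain from cutting prices that already lie below equilibrium. For a narrow tent, this effect outweighs the opposite effect on the steep side. For a nearly flat first cell, it dominates all other terms.

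The proof recovers the whole of Theorem~1 of \citet{HB2026}, but it does not determine the smallest resolution at which Minty fails. Their longer argument also yields the auxiliary estimate $\rho_m\le1+[3(2m-1)^2]^{-1}$, which is not part of the theorem and is not reproved here. For large $\alpha$, that estimate gives a sufficient resolution of about $\alpha/\sqrt3$, compared with about $2\alpha/3$ in Corollary~\ref{cor:uniform}.

\begin{thebibliography}{9}

\bibitem[Bichler et~al.(2026)]{BHH2026}
M.~Bichler, P.~Hierhager, and J.-S.~H\"ohener (2026).
Global last-iterate convergence of symmetric gradient play in M\"obius pricing games.
arXiv:2611.28897.

\bibitem[Bichler et~al.(2025)]{BLOPW2025}
M.~Bichler, S.~B. Lunowa, M.~Oberlechner, F.~R. Pieroth, and B.~Wohlmuth (2025).
Beyond monotonicity: On the convergence of learning algorithms in standard auction games.
\emph{Proceedings of the AAAI Conference on Artificial Intelligence} 39(13).
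doi:10.1609/aaai.v39i13.33491. See also arXiv:2311.15398.

\bibitem[Hardy et~al.(1952)]{HLP1952}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya (1952).
\emph{Inequalities}, 2nd edition. Cambridge University Press.

\bibitem[H{\"o}hener and Bichler(2026)]{HB2026}
J.~H\"ohener and M.~Bichler (2026).
Stability beyond Minty: Numerical Lyapunov certification for equilibrium learning in Bayesian Bertrand competition.
arXiv:2605.17607.

\bibitem[Mertikopoulos and Zhou(2019)]{MZ2019}
P.~Mertikopoulos and Z.~Zhou (2019).
Learning in games with continuous action sets and unknown payoff functions.
\emph{Mathematical Programming} 173, 465--507.

\end{thebibliography}

\bigskip
\begin{center}
{\Large\bfseries Supplement}
\end{center}

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{supp.\arabic{section}}

\section{Equilibrium Analysis}
\label{app:equilibrium}

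Against $\beta^*$, a price $p\in[0,1]$ wins with probability $\min\{1,((1-p)/r)^a\}$. A firm with cost $c$ earns at most zero at prices below $c$, and at most $r^{-a}(1-p)^\alpha(p-c)$ at prices $p\ge c$. This bound is largest at $p=(1+\alpha c)/(\alpha+1)=\beta^*(c)$. It is attained there, because $\beta^*(c)\ge1-r$. Hence $\beta^*(c)$ is a best response for every $c$.

\section{Variational Analysis}
\label{app:expression}

\begin{proof}[Proof of Proposition~\ref{prop:expression}]
The function $W_\beta$ is Lipschitz on $\mathbb R$ with constant $a/\delta$, and $W_\beta(\beta(c))=(1-c)^a$. If $c$ is not a grid point, $W_\beta$ is differentiable at $\beta(c)$, with
\[
 W_\beta'(\beta(c))=-\frac{a(1-c)^{a-1}}{\beta'(c)} .
\]
For a bounded measurable direction $d$ and $0<|\varepsilon|\le1$, the difference quotients of the integrand of $U(\beta+\varepsilon d,\beta)$ are uniformly bounded. Dominated convergence, the product rule, and the identity $f(c)(1-c)^{a-1}=\ell w(c)$ give
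\[
 D_1U(\beta,\beta)[d]=\int_0^1d(c)\left[B(\beta(c),c)-\frac{A(\beta(c),c)}{\beta'(c)}\right]dc .
\]
Taking $d=\beta-\beta^*$ gives the second equality in \eqref{eq:expression}. For the first, note that $x\mapsto\beta_x$ is affine. With $d_i=\partial\beta_x/\partial x_i$, we thus have $v_i(x)=D_1U(\beta,\beta)[d_i]$ and $\beta-\beta^*=\sum_i(x_i-r)d_i$. The claim follows from linearity in $d$.
\end{proof}

\end{document}
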